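\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}

\begin{document}

\title{Testing in the Presence of Many Nuisance Parameters: How Small Can the Set in Loh's Test Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The test of Loh and of Berger and Boos maximizes a critical value over a confidence set for the nuisance parameter. To guarantee the level $\delta$, one deducts the non-coverage probability from it. We determine how much of this is needed, simultaneously for all test statistics, in Gaussian regression with known variance and $k\to\infty$ nuisance coefficients. Standardize these so that their least-squares estimator has identity covariance, and center at this estimator a convex set invariant under permutations and sign changes. If the regressor of interest is not asymptotically collinear with the others, the test without any deduction has limiting worst-case size $\Phi(\Phi^{-1}(\delta)+\lambda)$. Here $\lambda$ is the limit of $(2k)^{-1/2}$ times the mean squared distance from the true parameter to the set. The coverage probability may therefore tend to zero: a cube of half-width $\sqrt{\log k}$ suffices, whereas coverage requires about $\sqrt{2\log k}$. For the usual ellipsoid with a fixed confidence level, we also find the largest possible overshoot of two tests that Leeb and P\"otscher showed to be oversized. It is of order $k^{-1/2}\log k$ for one and exponentially small in $\sqrt k$ for the other, with explicit sharp constants.
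\end{abstract}

\section{Introduction}

Consider a null hypothesis that specifies the distribution $P_\beta$ of the data up to a nuisance parameter $\beta$. A real-valued statistic $T$ is given, perhaps because it is what a practitioner computes after selecting a model. We reject when $T$ exceeds a critical value, and only this value remains to be chosen. For $0<v<1$ and a non-empty, possibly random, set $I$ of nuisance values put
\begin{equation*}
c_\beta(v)=\min\{t:P_\beta(T>t)\le v\},\qquad c_I(v)=\sup_{\beta\in I}c_\beta(v).
\end{equation*}
For a random critical value $\hat c$ write $\size(T,\hat c)=\sup_\beta P_\beta(T>\hat c)$.\footnote{Measurability is assumed for general random sets. It is automatic for the sets $Z+K$ used below, for which $c_I(v)$ is a lower semicontinuous function of $Z$.} A nominal level $\delta\in(0,1)$ is fixed throughout.

If $I$ is the whole parameter space, $c_I(\delta)$ is the worst-case critical value $c_{\sup}(\delta)$. If $I$ consists of a single estimate, it is the parametric bootstrap critical value. Between these extremes one takes a confidence set $I$ of level $1-\eta$ and uses one of
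\begin{equation}
c_{Loh^*}=c_I(\delta),\qquad c_{Loh}=c_I(\delta-\eta),\qquad
c_{\min}=\min\{c_{\sup}(\delta),c_{Loh}\},  \label{three}
\end{equation}
where the last two require $\eta<\delta$. The first is due to Loh (1985), and the second to Berger and Boos (1994) and Silvapulle (1996). For the history of the third see Leeb and P\"otscher (2014), whose labels we adopt. Since $c_I(v)\ge c_\beta(v)$ whenever $I$ contains the true $\beta$, the second test has level $\delta$ and the other two have size at most $\delta+\eta$.

Leeb and P\"otscher (2014) show that the first and third tests typically have size above $\delta$. For a post-model-selection statistic with one nuisance coefficient and small fixed $\eta$, they prove that the overshoot persists as the sample size grows. This leaves two questions. How large can the overshoot be? And does $I$ have to be a confidence set at all?

The guarantees for (\ref{three}) that we know of, and that hold for an arbitrary statistic, rest on coverage. So does the use of consistent set estimators in Dufour (2006), and so does the splitting of the error probability in Romano, Shaikh, and Wolf (2014) and Zrnic and Fithian (2024). For particular statistics the Bonferroni bound is known to be conservative, and it can be tightened numerically; see Cavanagh, Elliott, and Stock (1995) and McCloskey (2017). Such a calibration is tied to $T$ and involves a search over the nuisance space. [Zhao (2026) studies the further error that arises when the maximized quantiles are simulated. We treat the quantiles as known.]

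We start from the observation that $I$ need only hit a certain set, and not a certain point.

\begin{proposition}
\label{hit}Let $v,w\in(0,1)$, fix $\beta_0$, and put
\begin{equation*}
S=\{T\ge c_{\beta_0}(w)\},\qquad G=\{\beta:P_\beta(S)>v\}.
\end{equation*}
Then $P_{\beta_0}(S)\ge w$, and $c_I(v)\ge c_{\beta_0}(w)$ whenever $I$ meets $G$. Consequently,
\begin{equation*}
P_{\beta_0}(T>c_I(v))\le w+P_{\beta_0}(I\cap G=\emptyset).
\end{equation*}
\end{proposition}

\begin{proof}
For $t<c_{\beta_0}(w)$ we have $P_{\beta_0}(T>t)>w$. Letting $t$ increase to $c_{\beta_0}(w)$ gives the first claim. For the same $t$ and any $\beta\in G$ we have $P_\beta(T>t)\ge P_\beta(S)>v$, so that $c_\beta(v)\ge c_{\beta_0}(w)$. The last claim follows because $P_{\beta_0}(T>c_{\beta_0}(w))\le w$.
\end{proof}

If $w>v$, then $G$ contains $\beta_0$, and the classical argument uses this one point. With $k$ Gaussian nuisance parameters, however, $G$ is much larger, whatever $T$ may be. The reason is that a shift of length $o(k^{1/4})$ in a uniformly random direction cannot be detected. This fact and the second-moment method behind it come from minimax testing theory, see Ingster and Suslina (2003) and Baraud (2002). The same scale limits the honest confidence balls of Li (1989). In that literature undetectability gives impossibility results. Here it gives size control, provided one can show that it applies to a point of $I$ that depends on the data.

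Sections 2 and 3 carry this out in Gaussian regression with known variance. Theorem \ref{main} gives the limiting worst-case size of $c_I(\delta)$ for symmetric convex sets around the standardized least-squares estimator, when the regressor of interest is not asymptotically collinear with the others. If that regressor is not asymptotically orthogonal to them either, the worst case is attained or approached by the $k$-dimensional version of the statistic in Leeb and P\"otscher (2014). Proposition \ref{any} shows that the scale $k^{1/4}$ cannot be beaten by other sets based on the same estimator. Theorem \ref{rates} treats the usual confidence ellipsoid. There the bound $\delta+\eta$ is sharp for fixed $k$ as $\eta\to0$, but for fixed $\eta$ the largest overshoot vanishes as $k\to\infty$, at rates that we determine.

\section{The Worst-Case Size in a Regression Model}

Consider the model
\begin{equation*}
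y=\alpha x_1+X_2\beta+\epsilon,\qquad \epsilon\sim N(0,\mathrm{Id}_n),
\end{equation*}
where $\beta\in\mathbb R^k$ and the nonstochastic matrix $(x_1,X_2)$ has rank $k+1$. The null hypothesis is $\alpha=\alpha_0$. Unless stated otherwise, limits are taken as $k\to\infty$, with $n$ and the design depending on $k$. We write $\Phi$ and $\phi$ for the standard normal cdf and density, $F_k$ and $f_k$ for those of $\chi^2_k$, and $\xi$ for a standard normal vector in $\mathbb R^k$. Norms and distances are Euclidean. We abbreviate
\begin{equation*}
z=\Phi^{-1}(\delta),\qquad \kappa=(2k)^{1/4}.
\end{equation*}

Let $\hat\beta$ be the unrestricted least-squares estimator and $\Sigma$ its covariance matrix. Put $\gamma=\Sigma^{-1/2}\beta$ and $Z=\Sigma^{-1/2}\hat\beta$. From now on null distributions, quantiles, and the set $I$ are expressed in terms of $\gamma$. Let $V$ and $R$ be the usual standardized statistics for $\alpha=\alpha_0$ in the unrestricted model and in the model with $\beta=0$, respectively. With $\rho=\mathrm{Cov}(Z,V)\in\mathbb R^k$, least-squares algebra gives $\|\rho\|<1$ and
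\begin{equation*}
V=(1-\|\rho\|^2)^{1/2}R+\rho'Z.
\end{equation*}
Under $P_\gamma$ the variables $Z$, $R$, and the residual vector are independent, the law of the residuals is free of $\gamma$, and
\begin{equation}
Z\sim N(\gamma,\mathrm{Id}_k),\qquad R\sim N(a'\gamma,1),\qquad a=-(1-\|\rho\|^2)^{-1/2}\rho.  \label{canon}
\end{equation}
In particular, $V$ is standard normal for every $\gamma$.

The symbol $\sup_T$ denotes the supremum over all measurable real functions of $y$. It thus covers every method of model selection or model averaging. Because (\ref{canon}) is a location family, upper bounds that hold for all $T$ and concern sets of the form $I=Z+K$ need only be proved at $\gamma=0$. One particular statistic is
\begin{equation*}
T_q=R\,\mathbf 1\{\|Z\|^2\le F_k^{-1}(q)\}+V\,\mathbf 1\{\|Z\|^2>F_k^{-1}(q)\},\qquad 0<q<1,
\end{equation*}
which results from a pretest of $\beta=0$ at level $1-q$. For $k=1$ it is the statistic of Leeb and P\"otscher (2014, Section 2).

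Call $K\subseteq\mathbb R^k$ \emph{symmetric convex} if it is non-empty, closed, convex, and invariant under permutations and sign changes of the coordinates. All centered $\ell_p$-balls, $1\le p\le\infty$, are examples.

\begin{theorem}
\label{main}Let $I=Z+K_k$ with $K_k$ symmetric convex. Suppose that $\limsup\|\rho\|<1$ and
\begin{equation*}
\lambda_k:=\frac{E\dist(\xi,K_k)^2}{\sqrt{2k}}\longrightarrow\lambda\in[0,\infty].
\end{equation*}

(a) With $\Phi(\infty)=1$,
\begin{equation}
\lim_{k\to\infty}\,\sup_T\,\size(T,c_I(\delta))=\Phi\left(\Phi^{-1}(\delta)+\lambda\right).  \label{limit}
\end{equation}
In particular, the limit equals $\delta$ if and only if $\lambda=0$.

(b) If also $\liminf\|\rho\|>0$, then for every fixed $q$
\begin{equation*}
\liminf_{k\to\infty}\,\size(T_q,c_I(\delta))\ge\min\left\{q,\Phi\left(\Phi^{-1}(\delta)+\lambda\right)\right\}.
\end{equation*}
Hence $T_q$ attains the limit (\ref{limit}) whenever $q$ is at least that limit.
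\end{theorem}

\begin{proof}
Under $P_\gamma$, the variable $\dist(\gamma,I)$ is distributed as $\dist(\xi,K_k)$. This is a $1$-Lipschitz function of $\xi$, so its variance is at most one by the Gaussian Poincar\'e inequality. Therefore
\begin{equation}
\dist(\xi,K_k)^2/\kappa^2\to\lambda\quad\text{in probability.}  \label{conc}
\end{equation}

We first prove the upper bound in (a). We may assume $\lambda<\infty$ and $\gamma=0$. Let $\Pi$ be the nearest-point projection onto $K_k$, and put $b(x)=x-\Pi(x)$. Since $K_k=-K_k$, the point $b(Z)$ belongs to $I$. By (\ref{conc}) and Lemma \ref{flat} in the Appendix, there are numbers $\varepsilon_k\to0$ such that, with probability tending to one, $b=b(Z)$ satisfies
\begin{equation}
\left|\|b\|^2/\kappa^2-\lambda\right|\le\varepsilon_k,\qquad \sum_jb_j^4e^{b_j^2}\le\varepsilon_k\sqrt k.  \label{good}
\end{equation}
For large $k$ define
\begin{equation}
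\theta=\lambda/\kappa^2,\qquad L=(1-2\theta)^{k/2}\exp(\theta\|Z\|^2).  \label{L}
\end{equation}
The map $b(\cdot)$ commutes with signed permutations, so the law of $b(Z)$ is unchanged if we apply an independent uniform signed permutation to it. Lemma \ref{orbit} holds along every deterministic sequence satisfying (\ref{good}), and hence uniformly over such vectors. Conditioning on $b(Z)$ before applying the permutation, we conclude that
\begin{equation}
\sup_S\int\left|P_b(S)-E_0[\mathbf 1_SL]\right|\,\nu_k(db)\to0,  \label{key}
\end{equation}
where $\nu_k$ is the law of $b(Z)$ under $P_0$ and $S$ runs through all events.

Fix $w\in(\Phi(z+\lambda),1)$. The measure $L\,dP_0$ differs from $P_0$ only in that $Z$ has covariance matrix $(1-2\theta)^{-1}\mathrm{Id}_k$. By the Neyman--Pearson lemma, every $S$ with $P_0(S)\ge w$ satisfies
\begin{equation*}
E_0[\mathbf 1_SL]\ge F_k\left((1-2\theta)F_k^{-1}(w)\right)\to\Phi(\Phi^{-1}(w)-\lambda)>\delta,
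\end{equation*}
where we used $2\theta k=\lambda\kappa^2$. Take $S$ and $G$ from Proposition \ref{hit} with $v=\delta$. By (\ref{key}), $b(Z)\in G$ with probability tending to one, uniformly in $T$. The rejection probability is thus at most $w+o(1)$, uniformly in $T$, and the upper bound follows.

For the lower bound in (a), take $T=-\|Z\|^2$ and any real $t<z+\lambda$. Choose a real $\mu$ with $t-z<\mu<\lambda$. Since $\Phi(t-\mu)<\delta$, Lemma \ref{chi}(i) shows that, for large $k$, $c_\gamma(\delta)\le-(k+t\kappa^2)$ whenever $\|\gamma\|^2\ge\mu\kappa^2$. By (\ref{conc}), all $\gamma\in I$ satisfy the latter inequality with $P_0$-probability tending to one. The rejection probability at $0$ is then at least $F_k(k+t\kappa^2)-o(1)\to\Phi(t)$. This proves (a).

We turn to (b). Put $t=\Phi^{-1}(q)$ and fix $x<\min\{t,z+\lambda\}$. Let $m=(t-x)^{1/2}$. Choose a real $\mu<\lambda$ and $\varepsilon\in(0,m)$ with $x-\mu+2m\varepsilon<z$. Set
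\begin{equation*}
u=a/\|a\|,\qquad \gamma_0=m\kappa u,\qquad h=\|a\|(m-\varepsilon/2)\kappa.
\end{equation*}
As $\|a\|$ is bounded away from zero, $h\to\infty$. Consider any $\gamma$ with $\|\gamma-\gamma_0\|^2\ge\mu\kappa^2$. If $u'\gamma<(m-\varepsilon)\kappa$, then
\begin{equation*}
P_\gamma(T_q>h)\le P_\gamma(R>h)+P_\gamma(V>h)\le\Phi(-\|a\|\varepsilon\kappa/2)+\Phi(-h)\to0.
\end{equation*}
Otherwise
\begin{equation*}
\|\gamma\|^2=\|\gamma_0\|^2+2\gamma_0'(\gamma-\gamma_0)+\|\gamma-\gamma_0\|^2\ge(m^2-2m\varepsilon+\mu)\kappa^2,
\end{equation*}
and Lemma \ref{chi}(i) gives, uniformly in such $\gamma$,
\begin{equation*}
P_\gamma(T_q>h)\le P_\gamma\left(\|Z\|^2\le F_k^{-1}(q)\right)+\Phi(-h)\le\Phi(x-\mu+2m\varepsilon)+o(1).
\end{equation*}
In both cases $c_\gamma(\delta)\le h$ for large $k$. By (\ref{conc}), $c_I(\delta)\le h$ with $P_{\gamma_0}$-probability tending to one. Finally,
\begin{equation*}
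P_{\gamma_0}(T_q>h)\ge P_{\gamma_0}\left(\|Z\|^2\le F_k^{-1}(q)\right)-P_{\gamma_0}(R\le h)\to\Phi(t-m^2)=\Phi(x).
\end{equation*}
Letting $x$ increase to $\min\{t,z+\lambda\}$ proves (b).
\end{proof}

We say that a sequence of sets $I$ is \emph{valid for all statistics} if $\limsup_k\sup_T\size(T,c_I(\delta))\le\delta$.

\begin{remark}
\normalfont Assume $\limsup\|\rho\|<1$. By passing to subsequences, Theorem \ref{main} shows that $Z+K_k$ is valid for all statistics if and only if $\lambda_k\to0$.

(i) For the Euclidean ball of radius $r$ we have $\dist(\xi,K_k)=(\|\xi\|-r)_+$. If $r=\sqrt k-sk^{1/4}$ with fixed $s\ge0$, then $\lambda=s^2/\sqrt2$. The ball is valid for all statistics if and only if $(\sqrt k-r)_+=o(k^{1/4})$. Its coverage probability already tends to zero when $\sqrt k-r\to\infty$.

(ii) For the cube $[-r,r]^k$ we have $\lambda_k=(k/2)^{1/2}E(|\xi_1|-r)_+^2$, and $E(|\xi_1|-r)_+^2\sim4\phi(r)/r^3$ as $r\to\infty$. If $r^2=\log k-3\log\log k+x$ with fixed $x$, then $\lambda=2\pi^{-1/2}e^{-x/2}$. By monotonicity in $r$, the cube is valid for all statistics if and only if
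\begin{equation*}
r^2-\log k+3\log\log k\to\infty.
\end{equation*}
In particular, $r=\sqrt{\log k}$ will do, although about $(2k/(\pi\log k))^{1/2}$ of the $k$ intervals then miss their targets. Any fixed confidence level requires $r\sim\sqrt{2\log k}$. The half-width can thus be divided by $\sqrt2$, and by no larger constant.

(iii) Shrinking $I$ can only increase the power. For example, with $T=R$ and the cube, the test rejects when $V>r\|\rho\|_1+(1-\|\rho\|^2)^{1/2}\Phi^{-1}(1-\delta)$, so the half-width enters the detection threshold linearly.
\end{remark}

The next result shows that neither another shape nor another center removes the need to come within $o(k^{1/4})$ of the true parameter.

\begin{proposition}
\label{any}Suppose $\limsup\|\rho\|<1$. Let $I$ be any sequence of non-empty random sets that depend on the data only through $Z$. If $I$ is valid for all statistics, then for every $\varepsilon>0$
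\begin{equation*}
\sup_\gamma P_\gamma\left(\dist(\gamma,I)>\varepsilon k^{1/4}\right)\to0.
\end{equation*}
\end{proposition}

\begin{proof}
Suppose not. After passing to a subsequence and translating, there is a $\mu_0>0$ such that $A=\{\dist(0,I)^2\ge\mu_0\kappa^2\}$ has $P_0$-probability bounded away from zero. Take $T=V-(\|Z\|^2-k)/\kappa^2$. With $\xi=Z-\gamma$ we have
\begin{equation*}
T=\left[V-\frac{\|\xi\|^2-k}{\kappa^2}\right]-\frac{(\|\gamma\|+N)^2-N^2}{\kappa^2},
\end{equation*}
where $N$ is standard normal under $P_\gamma$ and $\gamma'\xi=\|\gamma\|N$. The law of the bracket is free of $\gamma$. It converges to $N(0,2)$, because $V$ is independent of the part of $\xi$ orthogonal to $\rho$. If $\|\gamma\|^2\ge\mu\kappa^2$ with $\mu\ge0$, the last fraction is at least $(\sqrt\mu-|N|/\kappa)_+^2-N^2/\kappa^2$, which tends to $\mu$ in probability. Hence $c_\gamma(\delta)\le t_0-\mu+o(1)$ uniformly in these $\gamma$, where $t_0=\sqrt2\,\Phi^{-1}(1-\delta)$. Applying this with $\mu=0$ and $\mu=\mu_0$ gives
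\begin{equation*}
P_0(T>c_I(\delta))\ge\delta+P_0\left(A\cap\{t_0-\mu_0/2<T\le t_0\}\right)-o(1).
\end{equation*}
Under $P_0$ and given $Z$, the statistic $T$ is normal. Its variance $1-\|\rho\|^2$ is bounded away from zero, and its mean $\rho'Z-(\|Z\|^2-k)/\kappa^2$ is bounded in probability. Since $A$ is determined by $Z$, the probability on the right is bounded away from zero. This contradicts validity.
\end{proof}

\section{The Overshoot for Confidence Ellipsoids}

We now take the usual confidence ellipsoid for $\beta$, that is,
\begin{equation}
I=\{\gamma:\|\gamma-Z\|\le r\},\qquad r^2=F_k^{-1}(1-\eta).  \label{ball}
\end{equation}
For $k=1$ this is the interval used by Leeb and P\"otscher (2014). The largest overshoots that the first and third critical values in (\ref{three}) can produce are
\begin{equation*}
O^*=\sup_T\size(T,c_{Loh^*})-\delta,\qquad O^{\min}=\sup_T\size(T,c_{\min})-\delta.
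\end{equation*}
No condition on $\rho$ is needed in this section.

\begin{theorem}
\label{rates}Let $I$ be given by (\ref{ball}).

(a) For fixed $\eta\in(0,1)$ and $k\to\infty$,
\begin{equation*}
O^*\sim\phi(\Phi^{-1}(\delta))\,\frac{\log k}{\sqrt{8k}}.
\end{equation*}

(b) For fixed $\eta\in(0,\delta)$ and $k\to\infty$,
\begin{equation*}
O^{\min}=\exp\left(-(\Delta+o(1))\sqrt{2k}\right),\qquad \Delta=\Phi^{-1}(\delta)-\Phi^{-1}(\delta-\eta).
\end{equation*}

(c) For fixed $k\ge1$ and $\eta\to0$, both $O^*/\eta$ and $O^{\min}/\eta$ tend to one.
\end{theorem}

\begin{proof}
We begin with the upper bounds. The one in (c) is the classical bound from Section 1. In (a) and (b) we have $r=\sqrt k+O(1)$. Fix $\varepsilon\in(0,1/2)$. We apply Lemma \ref{blow} with $\tau=D/\sqrt k$ and $s=k^{1/3}$, where $D\to\infty$ and $D=O(k^{1/4})$. Then $(r-2\tau s)/(1-\tau)=\sqrt k+(1+o(1))D$. By Lemma \ref{chi}(iii),
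\begin{equation}
P_\gamma\left(c_I(v)<c_\gamma(w)\right)\le e^{-(1+o(1))D^2}+\frac{2\exp(-k^{2/3}/4)}{p-v}  \label{up}
\end{equation}
uniformly in $T$ and $\gamma$, provided that $p=F_{k-1}\left(F_{k-1}^{-1}(w)/(1+\tau^2)\right)$ exceeds $v$. If $w\to\delta$, the division by $1+\tau^2$ lowers the argument of $F_{k-1}$ by $(1+o(1))D^2$.

For (a) take
\begin{equation*}
D^2=(1/2+\varepsilon)\log k,\qquad v=\delta,\qquad w=\delta+(1+\varepsilon)\phi(z)D^2/\kappa^2.
\end{equation*}
Lemma \ref{chi}(ii) gives $p-v\sim\varepsilon\phi(z)D^2/\kappa^2$. The right side of (\ref{up}) is therefore $o(k^{-1/2})$, and $O^*\le w-\delta+o(k^{-1/2})$.

For (b) take $D^2=(1-\varepsilon)\Delta\kappa^2$, $v=\delta-\eta$, and $w=\delta$. Then $p\to\Phi(z-(1-\varepsilon)\Delta)>v$. The inequality $c_{\min}<c_\gamma(\delta)$ implies $c_I(\delta-\eta)<c_\gamma(\delta)$, so (\ref{up}) yields $O^{\min}\le e^{-(1+o(1))D^2}$. Letting $\varepsilon\to0$ gives both upper bounds.

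All three lower bounds come from one construction. For $D>0$ and $r_1>r+D$ put
\begin{equation*}
A_0=\{\|Z\|^2\le F_k^{-1}(\delta)\},\qquad A_1=\{r+D\le\|Z\|\le r_1\}.
\end{equation*}
In each case below these events are eventually disjoint. Let
\begin{equation}
T=2\cdot\mathbf 1_{A_0}+\mathbf 1_{A_1}+\Phi(V),  \label{shell}
\end{equation}
and write $P_\gamma(A_0)=g(\|\gamma\|^2)$. The function $g$ is decreasing with $g(0)=\delta$. Hence $c_{\sup}(\delta)\le2$, and both tests reject on $A_0$. Suppose that
\begin{equation}
g(\|\gamma\|^2)+P_\gamma(A_1)\le v\qquad\text{whenever }\|\gamma\|\ge D.  \label{cond}
\end{equation}
On $A_1$ every $\gamma\in I$ has $\|\gamma\|\ge D$, so that $c_I(v)\le1<T$ there. Thus (\ref{cond}) with $v=\delta$ gives $O^*\ge P_0(A_1)$, and (\ref{cond}) with $v=\delta-\eta$ gives the same bound for both $O^*$ and $O^{\min}$.

For (a) let $D^2=(1/2-\varepsilon)\log k$, and choose $r_1^2=(r+D)^2+\ell$ so that
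\begin{equation*}
P_0(A_1)=(1-\varepsilon)\phi(z)D^2/\kappa^2.
\end{equation*}
By Lemma \ref{chi}(iii), $f_k=k^{-1+\varepsilon+o(1)}$ on $[(r+D)^2,(r+D)^2+\sqrt k]$. So this choice is possible, with $\ell=k^{1/2-\varepsilon+o(1)}$. We verify (\ref{cond}) for $v=\delta$ and large $k$, using parts (iv) and (v) of that lemma. If $\|\gamma\|^2\ge\sqrt k/\log k$, then $\delta-g(\|\gamma\|^2)$ is at least a positive constant times $1/\log k$, whereas $P_\gamma(A_1)\le k^{-\varepsilon+o(1)}$. If $D^2\le\|\gamma\|^2\le\sqrt k/\log k$, then $r_1^2-k=O(\sqrt{k\log k})$ gives
\begin{equation*}
P_\gamma(A_1)\le(1+o(1))P_0(A_1)\le\delta-g(D^2)\le\delta-g(\|\gamma\|^2).
\end{equation*}
Hence (\ref{cond}) holds, and $\varepsilon\to0$ completes (a).

For (b) let $D^2=(1+\varepsilon)\Delta\kappa^2$ and $r_1^2=(r+D)^2+1$. Then $g(D^2)\to\Phi(z-(1+\varepsilon)\Delta)<\delta-\eta$ and $\sup_\gamma P_\gamma(A_1)\to0$. So (\ref{cond}) holds with $v=\delta-\eta$ for large $k$. Lemma \ref{chi}(iii) gives $P_0(A_1)=e^{-(1+o(1))D^2}$, and $\varepsilon\to0$ completes (b).

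In (c) we have $r\to\infty$. Let $D=r^{-2}$ and $r_1=r+r^{-1/2}$. As $x\to\infty$, $\Pr(\|\xi\|>x)$ is asymptotic to a constant times $x^{k-2}e^{-x^2/2}$. Therefore $P_0(A_1)\sim\eta$, and it remains to verify (\ref{cond}) for $v=\delta-\eta$. If $D\le\|\gamma\|\le r/2$, then $\delta-g(\|\gamma\|^2)$ is at least a positive constant times $r^{-4}$, because $g'(0)<0$. On the other hand,
\begin{equation*}
\eta+P_\gamma(A_1)\le2\Pr(\|\xi\|\ge r/2)=o(r^{-4}).
\end{equation*}
Uniformly over $\|\gamma\|>r/2$, we have $g(\|\gamma\|^2)\to0$ and $\|\gamma+\xi\|=\|\gamma\|+\gamma'\xi/\|\gamma\|+o_P(1)$. Since the width of the shell $A_1$ tends to zero, so does $P_\gamma(A_1)$, uniformly in these $\gamma$. Thus (\ref{cond}) holds for small $\eta$.
\end{proof}

\begin{remark}
\normalfont(i) Part (a), with $\delta-\eta$ in place of $\delta$, shows that for fixed $\eta$ the test based on $c_{Loh}$ and (\ref{ball}) has size at most $\delta-\eta+O(k^{-1/2}\log k)$, whatever the statistic. The lower bound $\delta-\eta$ in Leeb and P\"otscher (2014, display (7)) is therefore asymptotically exact whenever it applies. In the limit the entire deduction is wasted.

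(ii) The statistic (\ref{shell}) has a continuous distribution, so the lower bounds do not exploit ties. It is built for the purpose, however, and we do not claim that $T_q$ attains the rates in Theorem \ref{rates}.

(iii) Theorem \ref{main} and parts (a) and (b) are asymptotic in $k$. For moderate $k$ and small $\eta$, the classical bound $\eta$ can be smaller than the leading term in (a). Lemma \ref{blow} provides a bound for every finite $k\ge2$.
\end{remark}

\section{References}

\begingroup\parindent0pt\parskip4pt

Baraud, Y. (2002): Non-Asymptotic Minimax Rates of Testing in Signal Detection. \emph{Bernoulli} 8, 577-606.

Berger, R.~L. \& D.~D. Boos (1994): P Values Maximized Over a Confidence Set for the Nuisance Parameter. \emph{Journal of the American Statistical Association} 89, 1012-1016.

Cavanagh, C.~L., G. Elliott \& J.~H. Stock (1995): Inference in Models with Nearly Integrated Regressors. \emph{Econometric Theory} 11, 1131-1147.

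Dufour, J.-M. (2006): Monte Carlo Tests with Nuisance Parameters: A General Approach to Finite-Sample Inference and Nonstandard Asymptotics. \emph{Journal of Econometrics} 133, 443-477.

Ingster, Yu.~I. \& I.~A. Suslina (2003): \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, New York.

Joag-Dev, K. \& F. Proschan (1983): Negative Association of Random Variables, with Applications. \emph{Annals of Statistics} 11, 286-295.

Leeb, H. \& B.~M. P\"otscher (2014): Testing in the Presence of Nuisance Parameters: Some Comments on Tests Post-Model-Selection and Random Critical Values. Version of May 15, 2014 (first posted on arXiv in September 2012).

Li, K.-C. (1989): Honest Confidence Regions for Nonparametric Regression. \emph{Annals of Statistics} 17, 1001-1008.

Loh, W.-Y. (1985): A New Method for Testing Separate Families of Hypotheses. \emph{Journal of the American Statistical Association} 80, 362-368.

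Maurey, B. (1991): Some Deviation Inequalities. \emph{Geometric and Functional Analysis} 1, 188-197.

McCloskey, A. (2017): Bonferroni-Based Size-Correction for Nonstandard Testing Problems. \emph{Journal of Econometrics} 200, 17-35.

Romano, J.~P., A.~M. Shaikh \& M. Wolf (2014): A Practical Two-Step Method for Testing Moment Inequalities. \emph{Econometrica} 82, 1979-2002.

Silvapulle, M.~J. (1996): A Test in the Presence of Nuisance Parameters. \emph{Journal of the American Statistical Association} 91, 1690-1693.

Zhao, R. (2026): Naive and Honest Critical Values for Simulation-Based Tests with Nuisance Parameters. arXiv:2612.03703.

Zrnic, T. \& W. Fithian (2024): Locally Simultaneous Inference. arXiv:2212.09009.

\endgroup

\appendix

\section{Appendix}

\begin{lemma}
\label{flat}Let $K_k$ be symmetric convex, let $\Pi$ be the projection onto $K_k$, and put $b(x)=x-\Pi(x)$. If $\|b(\xi)\|^2=O_P(\sqrt k)$, then
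\begin{equation*}
\sum_jb_j(\xi)^4\exp(b_j(\xi)^2)=o_P(\sqrt k).
\end{equation*}
\end{lemma}

\begin{proof}
Projections onto convex sets satisfy $(\Pi(x)-\Pi(\tilde x))'(b(x)-b(\tilde x))\ge0$. Hence both $\Pi(x)-\Pi(\tilde x)$ and $b(x)-b(\tilde x)$ have non-negative inner product with $x-\tilde x$. Both maps also commute with signed permutations. Let $x$ have distinct positive coordinates. Changing the sign of $x_i$ shows that $b_i(x)\ge0$. Exchanging $x_i$ and $x_j$ shows that the coordinates of $\Pi(x)$ and of $b(x)$ are weakly ordered like those of $x$. It follows that $b=b(\xi)$ almost surely satisfies
\begin{equation}
|b_i|\le|b_j|+(|\xi_i|-|\xi_j|)_+\qquad\text{for all }i,j.  \label{order}
\end{equation}

Let $s=(\log k-2\log\log k)^{1/2}$, so that $\phi(s)=(2\pi k)^{-1/2}\log k$. The number $M$ of indices with $|\xi_j|>s$ is binomial, with mean of exact order $\sqrt{k\log k}$. Therefore $\varepsilon:=\|b\|/\sqrt M\to0$ in probability. One of these $M$ indices has $|b_j|\le\varepsilon$, and (\ref{order}) gives
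\begin{equation*}
|b_i|\le\varepsilon+d_i\quad\text{for all }i,\qquad d_i=(|\xi_i|-s)_+.
\end{equation*}
With probability tending to one we have $\varepsilon\le1$ and $\max_i|\xi_i|\le\sqrt{2\log k}\le3s/2$, so that $\max_id_i\le s/2$. We work on this event.

The indices with $|b_i|\le2\varepsilon$ contribute at most $4\varepsilon^2e^4\|b\|^2=o_P(\sqrt k)$ to the sum. For the others we have $|b_i|\le2d_i$ and $b_i^2\le3+3d_i^2/2$. Their contribution is thus at most
\begin{equation*}
16e^3\sum_id_i^4e^{3d_i^2/2}\,\mathbf 1\{d_i\le s/2\}.
\end{equation*}
The expectation of this expression is a constant times
\begin{equation*}
k\phi(s)\int_0^{s/2}x^4e^{x^2-sx}dx\le k\phi(s)\int_0^\infty x^4e^{-sx/2}dx=O\left(\sqrt k\,(\log k)^{-3/2}\right),
\end{equation*}
and Markov's inequality finishes the proof.
\end{proof}

The usual second-moment argument controls the average of $P_\gamma(S)$ over a prior. The next lemma controls $P_\gamma(S)$ at most individual points drawn from the prior, which is what Proposition \ref{hit} requires.

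\begin{lemma}
\label{orbit}Suppose $\limsup\|\rho\|<1$. Let $b\in\mathbb R^k$ be a deterministic sequence with
\begin{equation*}
\|b\|^2/\kappa^2\to\lambda<\infty,\qquad \sum_jb_j^4e^{b_j^2}=o(\sqrt k).
\end{equation*}
Let $B$ be a uniformly random signed permutation of $b$, and define $L$ by (\ref{L}). Then, with $E$ denoting expectation over $B$,
\begin{equation*}
\sup_SE\left|P_B(S)-E_0[\mathbf 1_SL]\right|\to0.
\end{equation*}
\end{lemma}

\begin{proof}
Put $L_B=\exp(B'Z-\|b\|^2/2)$. The measure $L_B\,dP_0$ differs from $P_B$ only in that $R$ has mean $0$ instead of $a'B$. Their total variation distance is at most $|a'B|$, and $E(a'B)^2=\|a\|^2\|b\|^2/k\to0$. We may therefore replace $P_B(S)$ by $E_0[\mathbf 1_SL_B]$.

Let $\psi(B)$ be the sign of $E_0[\mathbf 1_S(L_B-L)]$, and let $\tilde B$ be an independent copy of $B$. Fubini's theorem and the Cauchy--Schwarz inequality give
\begin{equation*}
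\left(E\left|E_0[\mathbf 1_S(L_B-L)]\right|\right)^2\le E\left[\psi(B)\psi(\tilde B)\,E_0\left[(L_B-L)(L_{\tilde B}-L)\right]\right].
\end{equation*}
Gaussian integration gives $E_0[L_BL_{\tilde B}]=\exp(B'\tilde B)$ and
\begin{equation*}
E_0[L_BL]=\exp\left(\frac{\theta\|b\|^2}{1-2\theta}\right)\to e^{\lambda^2},\qquad
E_0[L^2]=\frac{(1-2\theta)^k}{(1-4\theta)^{k/2}}\to e^{\lambda^2}.
\end{equation*}
It thus suffices to prove that, uniformly over functions with $|\psi|\le1$,
\begin{equation}
E\left[\psi(B)\psi(\tilde B)\left(e^{B'\tilde B}-e^{\lambda^2}\right)\right]\to0.  \label{goal}
\end{equation}

Write $B_j=\omega_j|b_{\sigma(j)}|$, with independent uniform signs $\omega_j$ and an independent uniform permutation $\sigma$, and similarly for $\tilde B$. Put $x_j=|b_{\sigma(j)}b_{\tilde\sigma(j)}|$ and $C=\prod_j\cosh x_j$. Then
\begin{equation*}
e^{B'\tilde B}=C\sum_{J\subseteq\{1,\dots,k\}}\ \prod_{j\in J}\omega_j\tilde\omega_j\tanh x_j.
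\end{equation*}
Let $\psi_\sigma(J)=E[\psi(B)\prod_{j\in J}\omega_j\mid\sigma]$. Given $\sigma$ and $\tilde\sigma$, the expectation in (\ref{goal}) equals
\begin{equation*}
\psi_\sigma(\emptyset)\psi_{\tilde\sigma}(\emptyset)(C-e^{\lambda^2})+C\sum_{J\ne\emptyset}\psi_\sigma(J)\psi_{\tilde\sigma}(J)\prod_{j\in J}\tanh x_j.
\end{equation*}
Parseval's identity gives $\sum_J\psi_\sigma(J)^2\le1$. The left side of (\ref{goal}) is hence bounded in absolute value by
\begin{equation}
E|C-e^{\lambda^2}|+E\left[C\max_jx_j\right],  \label{two}
\end{equation}
which does not involve $\psi$.

Now $E\sum_jx_j^2=\|b\|^4/k\to2\lambda^2$ and $E\sum_jx_j^4=(\sum_jb_j^4)^2/k\to0$. Jensen's inequality and $\log\cosh x\ge x^2/2-x^4/12$ yield $\liminf EC\ge e^{\lambda^2}$.

For the second moment we use that a uniformly permuted vector $(Y_1,\dots,Y_k)$ is negatively associated (Joag-Dev and Proschan (1983)). In particular, $E\prod_jh_j(Y_j)\le\prod_jEh_j(Y_j)$ for positive non-decreasing functions $h_j$. Applying this conditionally on $\sigma$ gives
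\begin{equation*}
EC^2\le\prod_j\left(\frac1k\sum_l\cosh^2(b_jb_l)\right)\le\exp\left(\frac1k\sum_{j,l}\sinh^2(b_jb_l)\right).
\end{equation*}
Since $\sinh^2x\le x^2+x^4e^{2|x|}$ and $2|b_jb_l|\le b_j^2+b_l^2$, the exponent is at most
\begin{equation*}
\frac{\|b\|^4}k+\frac1k\Big(\sum_jb_j^4e^{b_j^2}\Big)^2\to2\lambda^2.
\end{equation*}
The two moment bounds show that $C\to e^{\lambda^2}$ in $L^2$, so the first term in (\ref{two}) tends to zero. The second is at most $(EC^2)^{1/2}(E\sum_jx_j^4)^{1/4}\to0$.
\end{proof}

\begin{lemma}
\label{blow}Let $k\ge2$ and $I=\{\gamma:\|\gamma-Z\|\le r\}$. Let $v,w,\tau\in(0,1)$ and $s>0$, and suppose that
\begin{equation*}
p:=F_{k-1}\left(F_{k-1}^{-1}(w)/(1+\tau^2)\right)>v.
\end{equation*}
Then for every design, every statistic $T$, and every $\gamma$,
\begin{equation*}
P_\gamma\left(c_I(v)<c_\gamma(w)\right)\le\Pr\left((1-\tau)\|\xi\|>r-2\tau s\right)+\frac{2e^{-s^2/4}}{p-v}.
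\end{equation*}
\end{lemma}

\begin{proof}
We may take $\gamma=0$. Let $S=\{T\ge c_0(w)\}$. Let $H$ be a $(k-1)$-dimensional subspace orthogonal to $a$, let $\nu$ be the standard Gaussian measure on $H$, and let $Z_H$ be the projection of $Z$ onto $H$. By (\ref{canon}), the mixture $\int P_{\tau h}\,\nu(dh)$ differs from $P_0$ only in that the covariance of $Z_H$ is multiplied by $1+\tau^2$. Since $P_0(S)\ge w$, the Neyman--Pearson lemma gives $\int P_{\tau h}(S)\,\nu(dh)\ge p$. The set $\Gamma=\{h\in H:P_{\tau h}(S)>v\}$ therefore satisfies $\nu(\Gamma)\ge p-v$.

By Maurey (1991), $\int\exp(\dist(h,\Gamma)^2/4)\,\nu(dh)\le1/\nu(\Gamma)$ for every Borel set $\Gamma$ of positive standard Gaussian measure. Hence
\begin{equation*}
P_0(\dist(Z_H,\Gamma)\ge s)\le e^{-s^2/4}/(p-v).
\end{equation*}
Also $P_0(\|Z-Z_H\|>s)\le e^{-s^2/2}$. Outside these two events there is an $h\in\Gamma$ with $\|Z-h\|\le2s$, and then
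\begin{equation*}
\|Z-\tau h\|\le(1-\tau)\|Z\|+2\tau s.
\end{equation*}
If the right side is at most $r$, then $\tau h\in I$, and Proposition \ref{hit} gives $c_I(v)\ge c_0(w)$.
\end{proof}

The last lemma collects standard facts about chi-square distributions. Recall that $g(\|\gamma\|^2)=P_\gamma(\|Z\|^2\le F_k^{-1}(\delta))$.

\begin{lemma}
\label{chi}(i) Let $x_k=k+(t+o(1))\kappa^2$. The probability $P_\gamma(\|Z\|^2\le x_k)$ decreases in $\|\gamma\|$ and tends to $\Phi(t-\mu)$ if $\|\gamma\|^2/\kappa^2\to\mu$. Hence, for every real $\mu$, it is at most $\Phi(t-\mu)+o(1)$ uniformly over $\|\gamma\|^2\ge\mu\kappa^2$.

(ii) $\kappa^2f_k(k+x\kappa^2)\to\phi(x)$ uniformly in $x$.

(iii) If $x\to\infty$ and $x=o(\sqrt k)$, then
\begin{equation*}
\Pr(\|\xi\|>\sqrt k+x)\le e^{-(1+o(1))x^2},\qquad \sqrt k\,f_k\left((\sqrt k+x)^2\right)=e^{-(1+o(1))x^2}.
\end{equation*}

(iv) For every $k$ we have $g'(0)<0$. If $0<\mu=o(\sqrt k)$, then $\delta-g(\mu)\sim\phi(z)\mu/\kappa^2$.

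(v) Let $k\ge3$ and $A=\{x-\ell\le\|Z\|^2\le x\}$ with $\ell\ge0$. For all $\gamma$ and an absolute constant $C_0$,
\begin{equation*}
P_\gamma(A)\le\frac{C_0\ell}{\sqrt k},\qquad P_\gamma(A)\le P_0(A)\exp\left(\frac{\|\gamma\|^2(x-k)}{2k}\right).
\end{equation*}
\end{lemma}

\begin{proof}
Part (i) follows from the stochastic monotonicity of the noncentral chi-square family, the central limit theorem, and $\|\gamma+\xi\|^2=\|\xi\|^2+2\gamma'\xi+\|\gamma\|^2$. Part (ii) is the local limit theorem for densities.

For (iii), Chernoff's bound on the probability is $e^{-J}$ with
\begin{equation*}
J=\sqrt k\,x+x^2/2-k\log(1+x/\sqrt k)\sim x^2.
\end{equation*}
Moreover, $f_k((\sqrt k+x)^2)=f_k(k)(1+x/\sqrt k)^{-2}e^{-J}$, and $\sqrt kf_k(k)$ has a positive limit by (ii).

For (iv), differentiate the Poisson mixture representation of the noncentral chi-square cdf and use $F_m-F_{m+2}=2f_{m+2}$. This shows that $-g'(\mu)$ is the density at $F_k^{-1}(\delta)$ of the chi-square law with $k+2$ degrees of freedom and noncentrality $\mu$. That is,
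\begin{equation*}
-g'(\mu)=Ef_{k+1}\left(F_k^{-1}(\delta)-(\xi_1+\sqrt\mu)^2\right)>0.
\end{equation*}
By (ii) and bounded convergence, this equals $(\phi(z)+o(1))/\kappa^2$ uniformly on any interval $[0,o(\sqrt k)]$. Integration gives the claim.

The first bound in (v) follows from (ii), because $\|Z\|^2$ is the sum of a $\chi^2_{k-1}$ variable and an independent variable. For the second, let $U$ be uniform on the unit sphere. Its moments $EU_1^{2m}=(2m-1)!!/\prod_{i=0}^{m-1}(k+2i)$ are at most those of $N(0,1/k)$. Hence
\begin{equation*}
E_0\left[e^{\gamma'Z}\,\middle|\,\|Z\|\right]\le\exp\left(\|\gamma\|^2\|Z\|^2/(2k)\right).
\end{equation*}
Inserting this into $P_\gamma(A)=E_0[\mathbf 1_A\exp(\gamma'Z-\|\gamma\|^2/2)]$ completes the proof.
\end{proof}

\end{document}
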